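# Smooth Anonymous Protocols Need $2^{(1-o(1))N^2}$ Samples for Exact Fixed-Time Consensus Over Unknown Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Liu and Chen showed that controllable linear agents can agree at a pre-assigned time over every directed graph with a spanning tree, using infinitely many samples. This note determines how far the number of samples can be reduced when the number $N$ of agents is known. The protocols considered are deterministic, anonymous and differentiable, and they sample relative states on a fixed schedule. They may use unlimited memory and messages. The least number of samples that gives exact consensus over all such graphs is $2^{(1-o(1))N^2}$. Hence, to first order in the exponent, no such protocol is better than treating the possible topologies one at a time. The proof constructs $2^{(1-o(1))N^2}$ distinct Laplacian eigenvalues of directed graphs with a common in-degree. It also shows that $N\times N$ zero-one matrices have $2^{(1-o(1))N^2}$ distinct characteristic polynomials.

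## I. Introduction

A consensus protocol is most useful when its settling time can be chosen in advance and its design does not involve the communication graph. Zhao, Liu and Chen [1] obtained both properties for controllable linear agents over directed graphs. Between two samples, each agent follows a minimum-energy trajectory towards a local average. Reduced communication is one motivation for their design, but its sampling instants accumulate at the settling time. It is therefore natural to ask how many samples are necessary.

For a known graph, finitely many steps suffice, because the Laplacian eigenvalues can be annihilated in turn [2], [3]. For an unknown graph, agents can compute the consensus value from finitely many observations [4], [5], by rank tests that are not differentiable at consensus. For differentiable, time-invariant averaging rules with one scalar state, Olshevsky and Tsitsiklis [6] proved an $\Omega(N^2)$ bound on the convergence time and asked what memory could gain.

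With memory and time-varying rules, the question becomes one of counting eigenvalues. Abrams, Landau, Pommersheim and Srivastava [7] asked how many eigenvalues and characteristic polynomials integer matrices of bounded height have. Their construction and double cover give $2^{(1/16-o(1))N^2}$ characteristic polynomials of zero-one matrices. Koval and Kwan [8] raised the counting question for undirected graphs. Xiang [9] recently proved that almost every undirected graph is determined by its spectrum together with that of its complement, which raises the constant $1/16$ to $1/4$. The trivial upper bound has constant $1$.

This note makes three contributions. Firstly, the constant $1$ is attained, for eigenvalues as well as polynomials, by directed graphs with a spanning tree and a common in-degree. Secondly, this is shown to determine the exponent of the sample complexity of exact consensus for smooth anonymous protocols. Finally, the bound is transferred to the formation flying problem of [1].

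## II. Notation and Preliminaries

Logarithms and the Shannon entropy $H$ are in base two, $\|\cdot\|$ is the Euclidean or induced norm, and $[h]=\{1,\dots,h\}$. Size parameters are always sufficiently large.

Graphs are directed and unweighted, without loops or multiple edges. Agent $i$ receives information from the set $\mathcal N_i$, and $|\mathcal N_i|$ is its in-degree. The adjacency matrix $\mathcal A$ has $(i,j)$ entry $1$ when $j\in\mathcal N_i$, and $\mathcal L=\mathrm{diag}(|\mathcal N_i|)-\mathcal A$. If the graph has a spanning tree, then $0$ is a simple eigenvalue of $\mathcal L$, with eigenvector $\mathbf 1$ [10].

**Lemma 1** [11].

1. A complex pair $(M,\Gamma)$ is controllable if and only if $[zI-M\;\;\Gamma]$ has full row rank for every $z\in\mathbb C$.
2. If $(M,\Gamma,C)$ and $(M',\Gamma,C)$ are controllable and observable and have the same transfer function, then some invertible $P$ satisfies $PM=M'P$, $P\Gamma=\Gamma$ and $CP=C$.
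3. Over any field, if $(M,\Gamma)$ is controllable, then every monic polynomial of the appropriate degree is the characteristic polynomial of some $M+\Gamma F$.

The next lemma is Odlyzko's observation [12], with a metric version.

**Lemma 2.** Let $V\subset\mathbb F^l$ be an affine subspace of codimension at least $t$. There is a set $S$ of $t$ coordinates such that, once the other coordinates are fixed, at most one $x_S\in\mathbb F^S$ gives $x\in V$. If $\mathbb F=\mathbb C$, at most one $x_S\in\mathbb Z^S$ gives $\mathrm{dist}(x,V)<1/(2\sqrt l)$.

**Proof:** Take $t$ independent equations satisfied by $V$. Let $S$ index a nonzero $t\times t$ minor, of largest modulus if $\mathbb F=\mathbb C$, and normalize that submatrix to the identity. This gives the first claim. Over $\mathbb C$, Cramer's rule bounds all coefficients by $1$, so each row has norm at most $\sqrt l$. A nonzero integer change of $x_S$ changes some left-hand side by at least $1$. ∎

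The following is a two-sided form of the Erdős–Rényi coin-weighing argument [13].

**Lemma 3.** There are $m=o(n)$ and $U,V\in\{0,\pm1\}^{m\times n}$ such that $U\Delta V^T\ne0$ for every nonzero $\Delta\in\{0,\pm1\}^{n\times n}$.

**Proof:** A random sign vector is orthogonal to a given vector with $j\ge1$ nonzero entries with probability at most $\min(1/2,j^{-1/2})$ [14]. Take a random sign matrix with $t$ columns and $\lceil t/\sqrt{\log t}\rceil$ rows. Consider the nonzero integer vectors with entries bounded by $\lceil\log t\rceil$.

There are $2^{O(\sqrt t\log t)}$ of them with support size at most $\sqrt t$, and each is annihilated with probability at most $2^{-t/\sqrt{\log t}}$. There are $2^{O(t\log\log t)}$ others, and each is annihilated with probability at most $2^{-t\sqrt{\log t}/4}$. Hence some such matrix $S_t$ annihilates none of them.

Let $V=S_n$. Let $U$ be block diagonal with blocks $S_{\lceil\log n\rceil}$, truncated to $n$ columns. Then $U\Delta$ is nonzero and has entries bounded by $\lceil\log n\rceil$, so $U\Delta V^T\neq0$. Add zero rows to equalize the sizes. ∎

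## III. Sample Complexity of Fixed-Time Consensus for Linear Multi-Agent Systems Over Directed Graphs

Consider the agents
$$\dot x_i=Ax_i+Bu_i,\qquad i=1,\dots,N,\tag{1}$$
where $(A,B)$ is controllable. Fix a settling time $T_s>0$.

**Assumption 1.** The communication graph is fixed, has a spanning tree, and is otherwise unknown.

**Definition 1.** An *anonymous protocol with $K$ samples* has a fixed schedule $0=t_0<\dots<t_K=T_s$. Agent $i$ keeps a memory vector $\eta_i(k)$ of any finite dimension, and all agents start with the same memory. At $t_k$, $k<K$, agent $i$ obtains the pairs
$$\big(x_j(t_k)-x_i(t_k),\ \eta_j(k)\big),\qquad j\in\mathcal N_i .$$
From these and $\eta_i(k)$ it computes $\eta_i(k+1)$ and its input on $[t_k,t_{k+1})$. The rule is deterministic, common to all agents, and invariant under permutations of the neighbors. It may depend on $k$, $|\mathcal N_i|$, $N$, $A$, $B$ and the schedule.

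The protocol is *smooth* if $\eta_i(k+1)$ and
$$g_i(k)=\int_{t_k}^{t_{k+1}}e^{-At}Bu_i(t)\,dt$$
are differentiable functions of these data. It achieves *exact consensus* if $x_1(T_s)=\dots=x_N(T_s)$ for all initial states. Zero input then preserves agreement.

With $y_i(k)=e^{-At_k}x_i(t_k)$, the dynamics become $y_i(k+1)=y_i(k)+g_i(k)$. The rule in [1] is
$$g_i(k)=-\frac1{|\mathcal N_i|+1}\sum_{j\in\mathcal N_i}\big(y_i(k)-y_j(k)\big),$$
which is smooth and anonymous but is applied infinitely often. As in [6], the lower bound begins by linearizing.

**Lemma 4.** Suppose that a smooth anonymous protocol with $K$ samples achieves exact consensus on a family of $N$-node graphs in which every in-degree is $d$. Then these graphs have at most $K$ distinct nonzero Laplacian eigenvalues in total.

**Proof:** Starting from $y(0)=0$, all agents have the same state and memory at every step, and these do not depend on the graph. By symmetry in the neighbors, the Jacobian of step $k$ along this trajectory is $I\otimes J_k+\mathcal A\otimes J_k'$, with $J_k,J_k'$ independent of the graph. Since $\mathcal A=dI-\mathcal L$, the derivative of $y(0)\mapsto y(K)$ at zero is $\sum_{j=0}^K\mathcal L^j\otimes C_j$, with $C_j$ independent of the graph.

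A common translation of the $y_i(0)$ changes none of the data, so $C_0=I$. Put $\chi(\lambda)=\sum_j(C_j)_{11}\lambda^j$. Exact consensus forces the range of $\chi(\mathcal L)$ into the span of $\mathbf 1$, so $\mathcal L\chi(\mathcal L)=0$. Thus $\chi$ vanishes at all nonzero eigenvalues, while $\chi(0)=1$ and $\deg\chi\le K$. ∎

It remains to construct many eigenvalues. An almost arbitrary graph on $n$ nodes will be regarded as a linear system and given $o(n)$ further nodes. These supply a bounded number of transfer functions that identify the graph, and then merge them into one irreducible polynomial.

Call a zero-diagonal matrix $G\in\{0,1\}^{n\times n}$ *typical* if all its row and column sums are within $n^{2/3}$ of $n/2$. Its *core* is obtained by subtracting $1$ from every entry of the first $\lfloor n/2\rfloor$ rows. The column sums of the core have modulus at most $n^{2/3}+1$.

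An *extension* of $G$ is a square integer matrix whose leading $n\times n$ block is the core. The *load* $h_\alpha$ of an index $\alpha>n$ is the maximum of $1$ and the moduli of the entries in its row and column. The *cost* of the extension is $\sum_{\alpha>n}h_\alpha^2$. The next lemma converts extensions into graphs by state splitting [15].

**Lemma 5.** Let $\omega(n)=o(n)$. There are $d(n)$ and $N_0(n)=n+o(n)$ with the following property. For every extension $M$ of a typical $G$ with cost at most $\omega(n)$, and every $N\ge N_0(n)$, some $N$-node graph has a spanning tree, has all in-degrees equal to $d(n)$, and has every nonzero eigenvalue of $M$ as an adjacency eigenvalue.

**Proof:** Choose integers $L\to\infty$ with $L\le n^{1/6}$ and $L^2\omega=o(n)$. Regard $z\xi=M\xi$, with $z\ne0$, as one equation for each variable.

Adjoin the variables $\bar\xi_\alpha=-\xi_\alpha$ for $\alpha>n$ and $w=-\sum_{i\le n}\xi_i$, with the equations that they inherit. Replace each negative coefficient of $\xi_\alpha$ by a positive coefficient of $\bar\xi_\alpha$. Assign each variable a size $s$ and a multiplicity $t$:

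| Variable | $s$ | $t$ |
|---|---|---|
| $\xi_i$, $i\le n$ | $1$ | $1$ |
| $\xi_\alpha$ and $\bar\xi_\alpha$, $\alpha>n$ | $2Lh_\alpha$ | $Lh_\alpha$ |
| $w$ | $2\lceil n/L\rceil$ | $2$ |

The expression $\Sigma=w+\sum_{i\le n}\xi_i$ equals zero. Add $\Sigma$ to the first $\lfloor n/2\rfloor$ core equations, and add $(s/2)\Sigma$ to each non-core equation. All coefficients are now nonnegative integers, and the core block is $G$. The coefficient of a variable $\beta$ in the equation of a variable $\alpha$ is at most $s_\alpha t_\beta$, and at most $s_\alpha(t_\alpha-1)$ if $\beta=\alpha$.

Represent each variable by $t$ disjoint bundles of $s$ nodes. For each bundle of $\alpha$, realize the coefficient of $\beta$ by that many distinct pairs, each consisting of a node of this bundle and a different bundle representing $\beta$. In each pair, the node receives from every node of the paired bundle. Distribute the core neighbors cyclically, so that their numbers differ by at most one within a bundle.

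Give each node $z^{-1}$ times the sum of the variables of the bundles from which it receives. Every bundle then sums to its own variable. Hence an eigenvector of $M$ yields an adjacency eigenvector with the same eigenvalue.

Each node has $n/2+O(n/L+Ln^{2/3})$ core neighbors, and there are $O(L^2\omega+n/L)$ non-core nodes. So all in-degrees are within some integer $\Delta=o(n)$ of $n/2$.

To equalize them, build bundles of sum zero in the same way. Use bundles of size $2$ for the equation $z\cdot0=\Sigma$, and two bundles of size $2L+1$ for $z\cdot0=L\Sigma$. Choose $\Delta$ to cover their in-degrees too, and take $\Delta+L+3$ bundles of size $2$.

Put $d=\lceil n/2\rceil+\Delta+2L+3$. A node with an odd deficit first receives from an odd zero bundle other than its own. Each node then fills its deficit with zero bundles of size $2$, taken in a fixed order and skipping its own. No node value changes.

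Every node outside the first of these bundles now receives from it, and the first receives from the second. So there is a spanning tree. Finally, add nodes that receive from any $d$ existing nodes until there are $N$. The eigenvector extends to them because $z\ne0$. ∎

The next lemma provides a bounded number of ports that control the system both over $\mathbb C$ and over $\mathbb Z$. Its proof uses the exposure of principal minors from [16], and tracks a short list of bad primes in the spirit of [17].

**Lemma 6.** There are an absolute constant $r$ and an integer $\nu=n+O(n^{0.7})$ such that the following holds, where $\Gamma$ consists of the last $r$ columns of $I_\nu$. At least half of the zero-diagonal matrices $G\in\{0,1\}^{n\times n}$ are typical and have an extension $M$ of order $\nu$, with entries $O(n^{0.1})$, satisfying:

(a) for all $z\in\mathbb C$ and $y\in\mathbb C^\nu$,
$$\|y\|\le n^{11}\big(\|y^T(zI-M)\|+\|y^T\Gamma\|\big),$$
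and the same holds with $M^T$ in place of $M$;

(b) the columns of $M^t\Gamma$, $t\ge0$, generate $\mathbb Z^\nu$.

**Proof:** Put
$$k=2\lceil n^{0.7}\rceil,\quad h=2\lceil n^{0.1}\rceil,\quad r_0=230,\quad r_1=231,\quad r=r_0+r_1^2,$$
$$j_0=n+k,\qquad j_1=n+2k-r_1,\qquad \nu=j_1+r .$$
Choose $G$ uniformly, and choose all entries of $M$ outside the core independently and uniformly from $[h]$. Then $\|M\|\le n^2$. By Hoeffding's inequality, $G$ is typical with probability $1-o(1)$. Let $M_j$ be the leading $j\times j$ block of $M$, and let $Y_{j,l}(z)$ be the leading $j\times l$ block of $zI-M$.

*Step 1: complex points.* Fix $j_0\le j\le j_1$ and $|z|\le2n^2$, and consider the rows of $Y_{j,j+r_0}(z)$. By Lemma 2, the following both hold except with probability $n2^{1-k}+\nu h^{-r_0}$:

- Each of the first $n$ rows is at distance at least $1/n$ from the span of the others among the first $n$.
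- Each later row is at distance at least $1/n$ from the span of all other rows.

Suppose that they hold and that $\|y^TY_{j,j+r_0}\|\le1$. Then $|y_i|\le n$ for $i>n$. The first $n$ rows therefore contribute a vector of norm at most $n^5$, so $|y_i|\le n^6$ for $i\le n$. Hence the least singular value is at least $n^{-7}$.

Take a union bound over $j$ and over an $n^{-8}$-net of the disc, which has $O(n^{20})$ points. With probability $1-o(1)$,
$$\|y^TY_{j,j+r_0}(z)\|\ge n^{-8}\|y\|\quad\text{for all }y,\ z\text{ and }j_0\le j\le j_1.\tag{2}$$
The range $|z|>2n^2$ is immediate, both here and in (a). The same argument applies to $M^T$. Taking $j=j_1$ and separating the last $r$ coordinates of $y$ gives (a).

*Step 2: maximal ideals.* A maximal ideal $\mathfrak m$ of $\mathbb Z[z]$ has a finite residue field, of order $|\mathfrak m|=p^f$. At most $q$ maximal ideals have $|\mathfrak m|=q$. Define
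$$\kappa_{j,l}(\mathfrak m)=j-\operatorname{rank}(Y_{j,l}\bmod\mathfrak m).$$

For $l\ge j$, let $\mathcal C_{j,l}$ be the cokernel of $Y_{j,l}$ over $\mathbb Z[z]$. As a group, it is $\mathbb Z^j$ modulo the vectors $M_j^tx$, where $0\le t<j$ and $x$ is one of the last $l-j$ columns. Under (2), Lemma 1 and Hadamard's inequality give $|\mathcal C_{j,j+r_0}|\le n^{8n^2}$. By the Chinese remainder theorem,
$$\prod_{\mathfrak m}|\mathfrak m|^{\kappa_{j,j+r_0}(\mathfrak m)}\le n^{8n^2}.\tag{3}$$
In particular, at most $n^3$ ideals have $\kappa_{j,j+r_0}>0$. They include all ideals with $\kappa_{j,j}>r_0$.

A uniform element of $[h]$ takes each residue modulo $p$ with probability at most $\rho_p=\lceil h/p\rceil/h\le1/2$. Here $\rho_p\le p^{-1/2}$ for $p\le h$, and $\rho_p=1/h$ for $p>h$. The group $\mathbb Z^j$ maps onto $\mathcal C_{j,l}/\mathfrak m\mathcal C_{j,l}\cong\mathbb F_p^{f\kappa_{j,l}}$. By Lemma 2, a fresh column from $[h]^j$ therefore lies in the column space of $Y_{j,l}$ modulo $\mathfrak m$ with probability at most $\rho_p^{f\kappa_{j,l}}$.

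For any set of at most $n^3$ ideals and any $t\ge r_1$,
$$\sum_{\mathfrak m}\rho_p^{ft}\le\sum_{q\ge2}q^{1-t/2}+n^3h^{-t}\le2^{-t/4}.\tag{4}$$

*Step 3: an initial bound.* Under (3), an ideal with $\kappa_{j_0,j_0}>k$ has $|\mathfrak m|\le n^{16n^2/k}$. Only $2^{O(n^{1.3}\log n)}$ ideals are this small.

Fix one of them. If $\kappa_{j_0,j_0}>k$, then at least $k/2$ of the first $j_0-k/2$ columns lie in the span of their predecessors. These spans have codimension at least $k/2$. By Lemma 2, the probability is at most
$$2^{j_0}2^{-(k/2-1)k/2}=2^{-\Omega(n^{1.4})}.$$
Thus, with probability $1-o(1)$, $\kappa_{j_0,j_0}\le k$ at every maximal ideal.

*Step 4: descent.* Suppose that $\kappa_{j,j}\le t+1$ everywhere, with $t\ge r_1$. Adding the next row and column raises a corank by at most one. It lowers the corank by one if the new column is outside the column space and the new row is outside the row space.

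The set of ideals with $\kappa_{j,j}\ge t$ is determined by $M_j$, and has at most $n^3$ members unless (2) fails. When it is this small, (4) shows that $\kappa_{j+1,j+1}\le t$ everywhere, except with conditional probability $2^{1-t/4}$. Apply this for $t=k-1,\dots,r_1$ to obtain $\kappa_{j_1,j_1}\le r_1$ everywhere.

Now keep the first $j_1$ rows and expose only columns. After $r_0$ columns, at most $n^3$ ideals have positive corank. Divide the remaining columns into $r_1$ batches of size $r_1$. By (4), each batch lowers every positive corank, except with probability $2^{-r_1/4}$.

At the end, the finite module $\mathcal C_{j_1,\nu}$ vanishes modulo every maximal ideal, so it is zero. It is also the cokernel of $[zI-M\;\;\Gamma]$, which proves (b). The failure probabilities sum to less than $1/2$. ∎

Using a walk matrix to force a similarity to be integral is an idea from the theory of generalized spectra [18]. There the similarity is orthogonal. Here its norm needs a separate estimate, obtained by comparing areas of pseudospectra, as in [19].

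**Lemma 7.** Let $M,M'$ be extensions supplied by Lemma 6. If $P$ is invertible, $PM=M'P$, $P\Gamma=\Gamma$ and $\Gamma^TP=\Gamma^T$, then $P$ is an integer matrix and $\|P\|\le n^{28}$.

**Proof:** Integrality follows from (b), since $PM^t\Gamma=M'^t\Gamma$.

Let $\Theta$ be an $r\times r$ matrix with independent entries uniform on the complex unit disc. Add $\Gamma\Theta\Gamma^T$ to both $M$ and $M'$. The new matrices are still intertwined by $P$, and satisfy (a) with $n^{12}$ in place of $n^{11}$. Their resolvents $R(z)$ and $R'(z)$ satisfy
$$R\Gamma=P^{-1}R'\Gamma,\qquad \|R'\Gamma\|\le n^{12}\big(1+\|\Gamma^TR'\Gamma\|\big).$$

For all but finitely many $z$, one has $\Gamma^TR'\Gamma=(S(z)-\Theta)^{-1}$, where the Schur complement $S(z)$ does not depend on $\Theta$. A row of $S(z)-\Theta$ is within $\delta$ of the span of the others with probability at most $r\delta^2$. The inverse therefore has norm above $n^{15}$ with probability at most $r^3n^{-30}$. By Fubini's theorem, $\Theta$ can be fixed so that
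$$\|R'(z)\Gamma\|\le n^{28}\tag{5}$$
on the disc $|z|\le2n^2$, outside a set of area $O(n^{-26})$.

Let $\xi$ be a unit vector, and write $\xi^*R(z)\xi=f_1/f_2$ in lowest terms with $f_2$ monic. If $\deg f_2=l\le\nu$, then $f_1$ is monic of degree $l-1$. The roots $z_i(w)$ of $f_2-wf_1$ thus have sum $w$ plus a constant. By Cauchy–Schwarz, $\sum_i|z_i'(w)|^2\ge1/\nu$ away from finitely many branch points. Changing variables,
$$\mathrm{area}\{z:|\xi^*R\xi|>1/\delta\}=\int_{|w|<\delta}\sum_i|z_i'(w)|^2\ge\frac{\pi\delta^2}{\nu}.$$

For $1/\delta=2n^{12}$, this set lies in the disc $|z|\le 2n^2$ and has area $\Omega(n^{-25})$. It therefore contains a point where (5) holds. At that point, (a) gives
$$1\le\|\xi^*R\Gamma\|\le n^{28}\|\xi^*P^{-1}\|.$$
Since $\xi$ is arbitrary, $\|P\|\le n^{28}$. ∎

The last lemma says that $o(n)$ values of an integer polynomial of degree $O(n)$ can carry nearly all of its $n^2$ bits. Polynomial evaluation is a familiar way to condense randomness [20]. The argument here rests on the congruence $X(a)\equiv X(a')\pmod{a-a'}$.

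**Lemma 8.** Let $X$ be a random element of $\mathbb Z[z]$ taking at most $2^{n^2}$ values. Assume that $\deg X\le3n$ and that $|X(a)|\le2^{n^2}$ for all $a\in[n^{10}]$. Let $a_1,\dots,a_\tau$ be uniform on $[n^{10}]$, independent of each other and of $X$. Then
$$H\big(X\mid(a_t,X(a_t))_{t\le\tau}\big)\le1+\log n+\frac{12n^4}{\tau^2\log n}.$$

**Proof:** Call a pair $(a,a')$ *good* if $a\ne a'$ and $a-a'$ has a prime factor $p\in(n^5,n^9]$. Such a factor is unique. Given $a$, a particular $p$ occurs with probability between $1/p-2n^{-10}$ and $1/p$. By Mertens' theorem, $\sum1/p\to\ln(9/5)$ over this range. So a random pair is good with probability above $1/2$.

Put $Y=X(a)\bmod p$ for a good pair, and $Y=0$ otherwise. Given $a$ and $a'$, the variable $Y$ is a function of $X(a)$, and it is also a function of $X(a')$.

The difference of two distinct possible polynomials has at most $3n$ roots. Each of its nonzero values on $[n^{10}]$ has at most $n^2+1$ prime factors. Hence the probability that the pair is good and both polynomials give the same $Y$ is at most
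$$3n^{-9}+(n^2+1)n^{-5}\le1/n.$$

Consider any distribution on the possible polynomials, and let $\theta$ be the total mass of its atoms of mass at most $1/n$. Then $H(X)\le1+\log n+\theta n^2$.

Fix one such atom. The mass of all atoms giving the same $Y$, multiplied by the indicator of a good pair, has expectation at most $2/n$. By Markov's inequality, that mass is at most $n^{-1/2}$ with probability at least $1/3$. Therefore
$$H(Y\mid a,a')\ge\frac{\theta\log n}6\ge\frac{\log n}{6n^2}\big(H(X)-1-\log n\big).\tag{6}$$

Continue the sequence $a_t$ indefinitely, and let $\mathcal D_t$ consist of the first $t$ points and values. Put $H_t=H(X\mid\mathcal D_t)$ and $\delta_t=H_t-H_{t+1}\ge0$. For fresh points $a,a'$,
$$\delta_t=H(X(a')\mid\mathcal D_t,a,a'),\qquad\delta_{t+1}=H(X(a')\mid\mathcal D_t,a,a',X(a)).$$
Their difference is the conditional mutual information of $X(a)$ and $X(a')$. It is at least the conditional entropy of their common function $Y$. Applying (6) conditionally on $\mathcal D_t$ gives, for $t\le\tau$,
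$$\delta_t-\delta_{t+1}\ge\gamma:=\frac{\log n}{6n^2}(H_\tau-1-\log n).$$
If $\gamma\le0$, the claim holds. Otherwise $\delta_t\ge(\tau-t)\gamma$, so $n^2\ge\sum_{t<\tau}\delta_t\ge\tau^2\gamma/2$. This is the claimed bound. ∎

These lemmas combine to give the eigenvalue count.

**Theorem 1.** There is $d=d(N)$ such that the $N$-node graphs with a spanning tree and all in-degrees equal to $d$ have $2^{(1-o(1))N^2}$ distinct Laplacian eigenvalues in total.

**Proof:** There are at most $N2^{N(N-1)}$ eigenvalues, so only the lower bound needs proof. As in Lemma 5, extensions are described by their eigenvalue equations. At bounded cost, a new variable can hold $z^{-1}$ times a combination of other variables with bounded integer coefficients. A factor $z^{-1}$ is called a *delay*.

*Step 1: large multipliers at bounded average cost.* Choose a prime $p\in[n^{1/3},2n^{1/3}]$. Index up to $p^2$ distinct variables $\xi_i$ by points of the plane $\mathbb F_p^2$, with zero at unused points. Introduce $\xi_i'=z^{-1}\xi_i$ for each point, and $\zeta_\Lambda=z^{-1}\sum_{i\in\Lambda}\xi_i$ for each line $\Lambda$.

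Summing over any $a_i\le p$ lines through the point $i$ gives
$$\sum_\Lambda\Big(\zeta_\Lambda-\sum_{j\in\Lambda\setminus\{i\}}\xi_j'\Big)=a_iz^{-1}\xi_i.$$
Every coefficient on the left is $0$ or $\pm1$, because these lines meet only at $i$. Thus $p^2$ multiplications by integers in $[0,p]$ cost $O(p^2)$ together.

An integer $0\le a\le n^{31}$ has boundedly many digits in base $p$. Insert delays to separate repeated inputs and to align terms. It follows that, for an absolute constant $\ell$, any $t$ multiplications by $az^{1-\ell}$, $az^{-\ell}$ or $(z-a)z^{-\ell}$ cost $O(t+n^{2/3})$ in total.

Take $U,V,m$ from Lemma 3. Write their rows as columns $u_i,v_i\in\mathbb Z^\nu$, $0\le i<m$, padded with zeros. Let $Z\in[n^{30},2n^{30})$ be a power of two, and set
$$u(z)=\sum_{i<m}Z^iz^{\ell(m-1-i)}u_i,\qquad v(z)=\sum_{i<m}Z^iz^{\ell(m-1-i)}v_i,$$
$$s=2r+2,\quad\tau=\lceil n/(\log n)^{1/4}\rceil,\quad D_0=\ell\big(m+(s+1)^2\tau\big)+2,\quad D=2D_0+1.$$
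Note that $D=o(n)$.

*Step 2: preparation modulo two.* For each $G$ covered by Lemma 6, fix an extension $M$ from that lemma. By (b), the pair $(M,\Gamma)$ is controllable modulo $2$. By Lemma 1, some zero-one matrix $F$ makes the characteristic polynomial $\varphi$ of
$$\hat M=M+\Gamma F$$
irreducible modulo $2$. The matrix $\hat M$ is still an extension of $G$, and its determinant is odd.

The last column $b_0$ of $\Gamma$ is a cyclic vector of $\hat M$ modulo $2$. So the entries of $\mathrm{adj}(zI-\hat M)b_0$ form a basis of the polynomials over $\mathbb F_2$ of degree less than $\nu$.

Fix an irreducible $\Pi\in\mathbb F_2[z]$ of degree $\nu+D$. Division by $\varphi$ yields a monic zero-one polynomial $W$ of degree $D$ and a zero-one vector $c_0$ with
$$W\varphi-c_0^T\mathrm{adj}(zI-\hat M)b_0\equiv\Pi\pmod2.\tag{7}$$
There are $2^{O(n)}$ possible triples $(F,W,c_0)$. Hence some family $\mathcal F$ of $2^{n^2-O(n)}$ matrices $G$ shares one triple.

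Let $b_1,\dots,b_s$ list the columns of $\Gamma$, the vector $v(z)$, and zero vectors as needed. Let $c_1,\dots,c_s$ list the columns of $\Gamma$ and $F^T$, together with $c_0$ and $u(z)$. Define
$$\psi_{ij}=c_i^T\mathrm{adj}(zI-\hat M)b_j,\qquad0\le i,j\le s.$$

*Step 3: the polynomials $\varphi$ and $\psi_{ij}$ determine $G\in\mathcal F$.* Suppose that $G$ and $G'$ give the same polynomials. Let $C$ stack $\Gamma^T$ and $F$. By (a), both $(\hat M,\Gamma,C)$ and $(\hat M',\Gamma,C)$ are controllable and observable, and their transfer functions agree. Lemma 1 gives an invertible $P$ with
$$P\hat M=\hat M'P,\qquad P\Gamma=\Gamma,\qquad CP=C.$$
It follows that $PM=M'P$. By Lemma 7, $P$ is integral and $\|P\|\le n^{28}$.

Equality of the responses to $v(z)$ gives $C(zI-\hat M')^{-1}(P-I)v(z)=0$. Taking the strictly proper part and using observability,
$$\sum_{i<m}Z^i(\hat M')^{\ell(m-1-i)}(P-I)v_i=0.$$
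Suppose that $i$ is the first index with $(P-I)v_i\ne0$. Divide by $Z^i$ and reduce modulo $Z$. Since $\det\hat M'$ is odd, $(P-I)v_i\equiv0\pmod Z$. This is impossible, because its norm is at most $(n^{28}+1)\sqrt n<Z$. Hence $Pv_i=v_i$ for all $i$.

Similarly, $u(z)^T(P-I)(zI-\hat M)^{-1}\Gamma=0$. Controllability and the same reduction give $u_i^TP=u_i^T$ for all $i$. Therefore
$$u_i^TM'v_j=u_i^TM'Pv_j=u_i^TPMv_j=u_i^TMv_j.$$
This says that $U(G-G')V^T=0$, so $G=G'$ by Lemma 3.

*Step 4: one irreducible polynomial.* For $\mathbf a\in[n^{10}]^\tau$, put $Q=\prod_{t\le\tau}(z-a_t)$ and
$$b=b_0+2\sum_{j=1}^sQ^jb_j,\qquad c=c_0+2\sum_{i=1}^sQ^{(s+1)i}c_i,$$
$$\Psi=W\varphi-c^T\mathrm{adj}(zI-\hat M)\,b.\tag{8}$$
Both $b$ and $c$ have degree at most $D_0$, so $\Psi$ is monic of degree $\nu+D$. By (7), it is irreducible over $\mathbb Q$.

Expanding (8) gives $\Psi=\sum_{l<(s+1)^2}Q^lX_l$, where the polynomials $X_l$ do not depend on $\mathbf a$. Here $X_0=W\varphi-\psi_{00}$, and every other $X_{(s+1)i+j}$ is a fixed nonzero multiple of $\psi_{ij}$. Since $b_0$ and $c_0$ occur again in the lists, $\psi_{00}$ is among these other polynomials. The $X_l$ therefore determine $\varphi$ and all $\psi_{ij}$, and hence $G$.

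Choose $G\in\mathcal F$ and $\mathbf a$ uniformly and independently. Each $X_l$ has degree at most $3n$ and values of modulus at most $2^{O(n\log n)}$ on $[n^{10}]$, so Lemma 8 applies. From $\Psi$, $\mathbf a$ and $X_0,\dots,X_{l-1}$ one can compute
$$Q^{-l}\Big(\Psi-\sum_{j<l}Q^jX_j\Big)\equiv X_l\pmod Q,$$
and thus all the values $X_l(a_t)$. By the chain rule,
$$H(G\mid\Psi,\mathbf a)\le\sum_lH\big(X_l\mid(a_t,X_l(a_t))_{t\le\tau}\big)=O\big(n^2/\sqrt{\log n}\big).$$
Consequently $H(\Psi\mid\mathbf a)\ge n^2-o(n^2)$. For some fixed $\mathbf a$, there are $2^{n^2-o(n^2)}$ distinct polynomials $\Psi$.

*Step 5: realization.* Let $z$ be a root of $\Psi$. Irreducibility gives $z\ne0$ and $\varphi(z)\ne0$. The following equations, whose coefficients do not depend on $z$, make $z$ an eigenvalue of an extension of $G$.

- Introduce $\xi_j=z^j$ for $0\le j<D$, with the equations $z\xi_j=\xi_{j+1}$ for $j<D-1$.
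- Introduce $x\in\mathbb C^\nu$ with $zx=\hat Mx+z^{-D_0}b(z)\xi_{D-1}$. Each summand of $b$ is produced by a branch of multipliers $(z-a_t)z^{-\ell}$, padded with delays. The branch for $v(z)$ ends in a chain of $m-1$ multipliers $Zz^{-\ell}$. The $i$th variable of this chain, $0\le i<m$, enters the equation for $x$ with coefficient vector $2v_i$.
- Form $y=z^{-D_0}c(z)^Tx$ by similar branches. The sum $\sum_i(Zz^{-\ell})^iu_i^Tx$ is computed by Horner's rule.
- Close the loop with $z\xi_{D-1}=y-\sum_{j<D}W_j\xi_j$, where the $W_j$ are the coefficients of $W$.

Since $\xi_{D-1}=z^{2D_0}$, one has $y=c^T(zI-\hat M)^{-1}b$. So the last equation is exactly $\Psi(z)=0$. The solution is nonzero because $\xi_0=1$.

The $O(n^{0.7})$ non-core coordinates of $x$ have load $O(n^{0.1})$. All other added variables have bounded load, and by Step 1 there are $O(D+n^{2/3})$ of them. The cost is therefore $O(D+n^{0.9})=o(n)$, uniformly in $G$.

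Given $N$, apply Lemma 5 with the largest $n$ such that $N_0(n)\le N$. Then $n=(1-o(1))N$, and $d-z$ is a Laplacian eigenvalue of the resulting graph. Distinct monic irreducible polynomials have no common root, which completes the proof. ∎

The main result now follows.

**Theorem 2.** Let $(A,B)$ be controllable and $T_s>0$. Let $K(N)$ be the least number of samples with which one smooth anonymous protocol achieves exact consensus of (1) on every $N$-node graph satisfying Assumption 1. Then
$$2^{(1-o(1))N^2}\le K(N)\le(N-1)2^{N(N-1)},$$
where the $o(1)$ term does not depend on $A$, $B$ or $T_s$. A linear protocol that exchanges no memory satisfies the upper bound.

**Proof:** The lower bound follows from Lemma 4 and Theorem 1.

For the upper bound, let $\chi(\lambda)$ be the product of the factors $1-\lambda/\lambda_j$ over all nonzero Laplacian eigenvalues $\lambda_j$, with multiplicity, of all admissible graphs. This real polynomial has degree $K\le(N-1)2^{N(N-1)}$ and satisfies $\chi(0)=1$. By Cayley–Hamilton, $\mathcal L\chi(\mathcal L)=0$ for every admissible graph. Choose real numbers $\gamma_k$ with
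$$\chi(\lambda)=(1-\lambda/N)^{K-1}+\sum_{k<K}\gamma_k\lambda(1-\lambda/N)^k.$$

On any schedule with $K$ samples, let agent $i$ store $\sigma_i(k)=\sum_{j\in\mathcal N_i}(y_i(k)-y_j(k))$ and use
$$g_i(k)=-\sigma_i(k)/N\quad(k<K-1),\qquad g_i(K-1)=\sum_{k<K}\gamma_k\sigma_i(k).$$
By controllability, these displacements are produced by the minimum-energy input used in [1]:
$$u_i(t)=B^Te^{-A^Tt}\Big(\int_{t_k}^{t_{k+1}}e^{-At'}BB^Te^{-A^Tt'}dt'\Big)^{-1}g_i(k).$$
Then $y(K)=(\chi(\mathcal L)\otimes I)y(0)$ lies in the kernel of $\mathcal L\otimes I$, so all agents agree at $T_s$. ∎

**Remark 1.** Without a bound on $N$, no smooth anonymous protocol can replace the infinite schedule of [1] by a finite one. With $N$ known, a finite schedule exists, but memory, messages and differentiable nonlinearities do not improve its leading exponent.

**Remark 2.** Theorem 2 concerns exact agreement in the worst case. It does not cover approximate agreement, state-dependent sampling, private randomness, or non-differentiable rules such as those in [4], [5]. Nor does it cover agents that know identifiers, neighbor labels or out-degrees. The $o(1)$ term decays slowly, so the proof gives no useful numerical bound for small networks.

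**Remark 3.** The adjacency matrices in Theorem 1 have entries in $\{0,1\}$, and each has at most $N$ eigenvalues. Hence $N\times N$ zero-one matrices have $2^{(1-o(1))N^2}$ distinct eigenvalues and $2^{(1-o(1))N^2}$ distinct characteristic polynomials. For zero-one matrices, this answers Questions 1 and 2 of [7] to first order in the exponent. It does not show that almost every such matrix is determined by its spectrum.

## IV. Application to Spacecraft Formation Flying

In [1], motion near a circular orbit of angular rate $n_r$ is modeled by Hill's equations
$$\ddot r_i=A_1r_i+A_2\dot r_i+u_i,$$
where
$$A_1=\mathrm{diag}(3n_r^2,0,-n_r^2),\qquad A_2=\begin{pmatrix}0&2n_r&0\\-2n_r&0&0\\0&0&0\end{pmatrix}.$$
For prescribed constant offsets $\bar r_i$, the formation is reached when the vectors $x_i=(r_i-\bar r_i,\dot r_i)$ agree.

**Theorem 3.** Consider control laws $u_i=-A_1\bar r_i+\tilde u_i$, where $\tilde u_i$ is generated by a smooth anonymous protocol in the variables $x_i$. The least number of samples that guarantees the exact formation at $T_s$, for all initial states and all $N$-node graphs satisfying Assumption 1, is $2^{(1-o(1))N^2}$.

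**Proof:** The variables $x_i$ and $\tilde u_i$ satisfy (1) with
$$A=\begin{pmatrix}0&I_3\\A_1&A_2\end{pmatrix},\qquad B=\begin{pmatrix}0\\I_3\end{pmatrix}.$$
The matrix $[B\;\;AB]$ is invertible, so Theorem 2 applies. ∎

## V. Conclusions

For smooth anonymous protocols with a fixed schedule, exact fixed-time consensus over all $N$-node directed graphs with a spanning tree takes $2^{(1-o(1))N^2}$ samples. The reason is that $o(N)$ auxiliary nodes can place almost all the information in a directed graph into a single eigenvalue, which the protocol must then annihilate. The lower-order term in the exponent, and the corresponding exponent for undirected graphs, are not determined here.

## References

[1] Y. Zhao, Y. Liu and G. Chen, "Designing distributed fixed-time consensus protocols for linear multi-agent systems over directed graphs," arXiv:1605.07761.

[2] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324.

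[3] J.-W. Yi, L. Chai and J. Zhang, "Average consensus by graph filtering: New approach, explicit convergence rate and optimal design," arXiv:1808.01418.

[4] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conference*, 2007.

[5] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gonçalves, "Decentralised minimum-time consensus," *Automatica*, 2013.

[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[7] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, "On eigenvalue gaps of integer matrices," arXiv:2212.07032.

[8] I. Koval and M. Kwan, "Exponentially many graphs are determined by their spectrum," arXiv:2309.09788.

[9] Z. Xiang, "Almost all graphs are determined by their generalized spectrum," arXiv:2610.11047.

[10] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Automatic Control*, 2005.

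[11] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[12] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, 1988.

[13] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

[14] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[15] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*, Cambridge University Press, 1995.

[16] K. Costello, T. Tao and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, 2006.

[17] H. H. Nguyen and E. Paquette, "Surjectivity of near-square random matrices," *Combin. Probab. Comput.*, 2020.

[18] W. Wang, "A simple arithmetic criterion for graphs being determined by their generalized spectra," *J. Combin. Theory Ser. B*, 2017.

[19] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, "Gaussian regularization of the pseudospectrum and Davies' conjecture," *Comm. Pure Appl. Math.*, 2021.

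[20] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 2009.
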